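# Stability of Approximation and Reapproximation for the Asymmetric β-Metric Traveling Salesman (Path) Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the *asymmetric* traveling salesman problem on *β-metric* digraphs, whose costs satisfy $c(u,w)\le\beta(c(u,v)+c(v,w))$ for some $\beta\ge1$. First, using the recent algorithmic thin tree theorem, we show that the problem is *stable*: its cycle and path versions can be approximated within $O(\beta^{\kappa})$, for an absolute constant $\kappa$. The guarantee is relative to the Held–Karp relaxation, whose integrality gap we prove to be $\Omega(\beta^2)$. Then, without using thin trees, we show that one optimal solution of a neighboring instance removes the dependence of the ratio on $\beta$. For all fixed $\beta$ and $k$, reoptimizing a minimum-cost Hamiltonian cycle after $k$ node insertions, node deletions or arc cost changes admits a PTAS, provided that the modified digraph is β-metric. For Hamiltonian paths we obtain a PTAS after $k$ node insertions under the same condition, and after $k$ arc cost increases if at least one of the two digraphs is β-metric.

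## 1 Introduction

An approximation guarantee usually rests on an assumption about the input, and one would like it to survive when the assumption holds only roughly. Hromkovič's *stability of approximation* [14] makes this precise: the ratio may depend on how far an instance is from satisfying the assumption, but not on its size.

The standard example is the Traveling Salesman Problem (TSP for short) under the *β-triangle inequality* $c(u,w)\le\beta(c(u,v)+c(v,w))$. The inequality is called *strengthened* for $\beta<1$ and *relaxed* for $\beta>1$. For symmetric costs the relaxed case admits the ratios $\beta^2+\beta$ [2], $\frac34(\beta^2+\beta)$ [17] and $4\beta$ [6], and linear growth is unavoidable unless P = NP [6].

D'Andrea, Forlizzi and Proietti [10] studied stability for *reoptimization*, where an optimal solution of a slightly different instance is given. They closed by proposing a stability analysis of the *asymmetric* TSP. In this paper we carry out that analysis, both with and without a given solution.

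### 1.1 The Asymmetric TSP and Its Reoptimization

For $\beta=1$, the asymmetric TSP has a constant-factor approximation [20], currently with ratio below $12.3$ [13]. The strengthened case has also been studied [15]. These results do not extend directly to $\beta>1$. The metric algorithms compute a closed walk and skip repeated nodes, and replacing $h$ consecutive arcs by one may multiply their cost by about $h^{\log_2\beta}$. We know of no published ratio independent of the number of nodes for any $\beta>1$.

Reoptimization of the TSP goes back to [3]. For symmetric metric costs, the published ratios are $4/3$ for a node insertion [5] or an edge cost change [7], and $3/2$ for a node deletion [3]. Approximation schemes are known under the strengthened inequality [9, 10], and for the related Steiner tree problem [8]. For a symmetric Hamiltonian path subject to one edge cost increase, [10] gives the ratio $1+2\min\{\beta_o,\beta_m\}$, where $\beta_o$ and $\beta_m$ refer to the original and the modified graph. With no restriction on the costs, node reoptimization has no constant-factor approximation unless P = NP [3, 5].

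### 1.2 Our Results

First, we prove that the asymmetric TSP and its path version are stable, with ratio $O(\beta^\kappa)$ for an absolute constant $\kappa$ (Theorem 1). By [6], the best possible ratio is therefore $\beta^{\Theta(1)}$ for large $\beta$, unless P = NP. The proof combines the thin tree theorem of the preprint [18] with rounding ideas from [1, 4, 11]. We also show that the Held–Karp relaxation has integrality gap at least $\beta^2/66$ (Theorem 2). Hence no analysis against this relaxation can match the linear ratio of the symmetric case.

Our main result concerns reoptimization and does not depend on [18]. For fixed $\beta$ and a fixed number of modifications, there is a PTAS in each of the following settings (Theorem 4):

- cycles, under node insertions, node deletions and arc cost changes, if the modified digraph is β-metric;
- paths, under node insertions, if the modified digraph is β-metric;
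- cycles and paths, under arc cost increases, if *either* digraph is β-metric.

The last item improves the ratio $1+2\min\{\beta_o,\beta_m\}$ of [10] to $1+\varepsilon$ for every fixed value of the minimum, and drops symmetry.

The scheme is a dynamic program over sets that tours enter only a few times, as in the path-to-cycle reductions of Traub, Vygen and Zenklusen [21] and of Li [16]. From [16] we take the splitting along distance levels and the use of unions of subpaths of a known tour. Those arguments need the cost of $B$ repair paths to be linear in $B$. Here, $B$ paths through the same nodes may cost $B^{1+\log_2\beta}$ times as much as one. We overcome this with an exchange argument on three nested partitions and a weighted shortcutting lemma.

## 2 Shortcutting Walks under the Relaxed Triangle Inequality

All instances are complete digraphs with non-negative rational costs, and $c(v,v)=0$. Throughout, $\beta\ge1$ and logarithms are binary.

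**Definition 1.** *A node set $W$ is* β-metric *if $c(u,w)\le\beta(c(u,v)+c(v,w))$ for all $u,v,w\in W$. A digraph is β-metric if its node set is.*

A *walk* is any sequence of nodes, and its arcs are counted with multiplicity. A node is *repeated* if it occurs more than once, where the two ends of a closed walk count as one occurrence. Deleting one inner occurrence from a walk in a β-metric set multiplies its cost by at most $\beta$.

An, Kleinberg and Shmoys [1] used Hall's theorem to shortcut a walk that visits each node a bounded number of times. The following weighted version adds the alphabetic coding argument of Gilbert and Moore [12].

**Lemma 1.** *Let $W$ be a β-metric set. Let $P$ be a walk from $s$ to $t$ through all nodes, in which $s$ and $t$ occur only at the ends ($s=t$ is allowed). Suppose that each arc of $P$ is either* plain *or has an integer* rank *$q(e)\ge0$, and that:*

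1. *no end of a plain arc is repeated;*
2. *every ranked arc has both ends in $W$;*
3. *the ranked arcs leaving any node satisfy $\sum 2^{-q(e)}\le1$.*

*Then one can find in polynomial time a Hamiltonian $s$-$t$ path (a cycle if $s=t$) of cost at most*
$$\sum_{e\text{ plain}}c(e)+\sum_{e\text{ ranked}}\beta^{q(e)+3}c(e).$$

*Proof.* Give size $1$ to plain arcs and size $2^{-q(e)}$ to ranked arcs. Let $n'$ be the number of nodes that $P$ leaves. Enlarge the sizes so that the arcs leaving each of these nodes have total size $1$. Lay the arcs out in order as consecutive intervals covering $[0,n']$.

For each of the $n'$ nodes and each unit interval $[j,j+1]$, record how much of the interval is occupied by arcs leaving the node. This matrix is doubly stochastic, so its support contains a perfect matching. We can therefore select one arc leaving each node so that every unit interval overlaps a selected arc in positive length. Output the tails of the selected arcs in order, followed by $t$.

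Each output arc replaces a subwalk consisting of a selected arc and the unselected arcs after it. The latter cover no unit interval, so the subwalk has size less than $3$. If it has a single arc, nothing is lost. Otherwise its inner nodes are repeated, so all its arcs are ranked and all its nodes lie in $W$.

In that case, place the subwalk in $[0,4)$ and halve this interval recursively, assigning each arc to the half containing its midpoint. Apply the β-triangle inequality whenever both halves receive arcs. The midpoint of an arc of rank $q$ is more than $2^{-q-1}$ away from all other midpoints. The arc is thus alone after $q+3$ halvings, and its cost is multiplied by at most $\beta^{q+3}$. □

## 3 Approximating the Asymmetric Relaxed Metric TSP from Scratch

Let $\delta^+(S)$ and $\delta^-(S)$ be the sets of arcs leaving and entering $S$, and let $\delta(S)$ be their union.

**Definition 2.** *The* Held–Karp relaxation *minimizes $c(x)=\sum_e c(e)x_e$ over $x\ge0$, subject to the following constraints.*

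- *For cycles: every node has in-flow and out-flow $1$, and $x(\delta^-(S))\ge1$ for $\emptyset\ne S\subsetneq V$.*
- *For $s$-$t$ paths: the in-flow of $s$ and the out-flow of $t$ are $0$, all other in-flows and out-flows are $1$, and $x(\delta^-(S))\ge1$ for $\emptyset\neq S\subseteq V\setminus\{s\}$.*

Both programs are solvable in polynomial time. We use the simultaneous cost-and-cut form of the thin tree theorem.

**Lemma 2 (OpenAI [18]).** *There are an absolute integer constant $C$ and a deterministic polynomial-time algorithm for the following task. Given an undirected graph with non-negative rational costs $c$ and weights $z$, where every cut has weight at least $1$, find a spanning tree $T$ in the support of $z$ with $c(T)\le C\,c(z)$ and $|T\cap\delta(S)|\le C\,z(\delta(S))$ for all $S$.*

Put $\alpha=2C+4$. The next lemma follows the narrow-cut method of Friggstad, Gupta and Singh [11] and the circulation argument of [4], keeping track of visits as in [1].

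**Lemma 3.** *For arbitrary non-negative costs, a rational solution $x$ of the path relaxation can be turned in polynomial time into an $s$-$t$ walk through all nodes of cost at most $8\alpha\,c(x)$. The walk uses only arcs in the support of $x$ and leaves each node at most $9\alpha$ times.*

*Proof.* Call a set $U$ *narrow* if $s\in U$, $t\notin U$ and $x(\delta^-(U))<1/4$. Then $x(\delta^+(U))<5/4$ and $x(\delta(U))<3/2$. A nonempty set avoiding $s$ and $t$ has $x(\delta(\cdot))\ge2$. So the inequality
$$x(\delta(U))+x(\delta(U'))\ge x(\delta(U\setminus U'))+x(\delta(U'\setminus U))$$
shows that the narrow sets form a chain $\{s\}=U_1\subset\dots\subset U_p=V\setminus\{t\}$. Put $U_0=\emptyset$ and $U_{p+1}=V$, and define the *layers* $Y_i=U_i\setminus U_{i-1}$. Each $U_i$ is the only narrow set separating a node of $Y_i$ from a node of $Y_{i+1}$, so minimum cut computations find the chain.

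If a layer is split into two nonempty sets, their cuts have total weight at least $4$, while the cut of the layer has weight less than $3$. Hence the arcs between the two sets have weight more than $1/2$. Apply Lemma 2 in each layer with $z_{\{u,v\}}=2(x_{uv}+x_{vu})$, giving each edge the cost and orientation of its cheaper support arc.

For $1\le i\le p$, the arcs from $Y_i$ to $V\setminus U_i$ have weight more than $3/4$, and so do the arcs from $U_i$ to $Y_{i+1}$. Both sets lie in $\delta^+(U_i)$, so the arcs from $Y_i$ to $Y_{i+1}$ have weight more than $1/4$. Choose a cheapest support arc among them and call it a *link*.

The layer trees and the links form a spanning tree $T$ with $c(T)\le\alpha\,c(x)$. If a link lies in $\delta(S)$, then $S$ splits one of its two layers or separates them entirely. A layer meets at most two links, so $\delta(S)$ contains at most $4x(\delta(S))$ links. Therefore
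$$|T\cap\delta(S)|\le\alpha\,x(\delta(S))\quad\text{for all }S.\tag{1}$$

We claim that there is a unit $s$-$t$ flow $f$ with $\mathbf 1_T\le f\le\mathbf 1_T+7\alpha x$. By Hoffman's circulation theorem, it suffices to check that
$$|T\cap\delta^-(S)|+[s\in S]-[t\in S]\le7\alpha\,x(\delta^+(S))\quad\text{for }\emptyset\ne S\subsetneq V.$$
If $x(\delta^+(S))\ge1/4$, then $x(\delta(S))\le2x(\delta^+(S))+1\le6x(\delta^+(S))$. By (1), the left side is at most $(6\alpha+4)\,x(\delta^+(S))$, which suffices. Otherwise $V\setminus S$ is narrow, exactly one arc of $T$ enters $S$, and the left side is $0$.

The flow $f$ costs at most $8\alpha\,c(x)$, and by (1) at most $9\alpha$ units leave any node. Compute an integral minimum-cost unit flow on the support of $x$, with lower bounds $\mathbf 1_T$ and node capacities $9\alpha$. It costs no more than $f$, and its support is connected. An Euler trail of it is the required walk. □

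**Theorem 1.** *There is a deterministic polynomial-time algorithm that, in any β-metric digraph, finds a Hamiltonian cycle (resp., $s$-$t$ path) of cost at most $8\alpha\beta^{\kappa}$ times the Held–Karp optimum, where $\kappa=\lceil\log 9\alpha\rceil+3$.*

*Proof.* For paths, apply Lemma 3 to an optimal $x$. No support arc enters $s$ or leaves $t$. Give every arc of the walk rank $\lceil\log9\alpha\rceil$ and apply Lemma 1.

For cycles, split one node into a node $s$ with its outgoing arcs and a node $t$ with its incoming arcs. This turns $x$ into a solution of the path relaxation. Apply Lemma 3, identify $s$ and $t$ again, and finish in the same way. □

The exponent cannot be reduced below $2$ against this relaxation.

**Theorem 2.** *For every $\beta\ge1$, there is a β-metric digraph in which every Hamiltonian cycle costs at least $\beta^2/66$ times the Held–Karp optimum.*

*Proof.* Replace each vertex of $K_4$ by a triangle. Replace each edge by a *long path* with seven inner vertices, joining corners of the corresponding triangles and using each corner once. Call this undirected graph $G_0$.

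Next replace each vertex of $G_0$ by a directed path, called its *block*. Corner blocks have two nodes. The inner blocks of each long path have $3,2,3,2,3,2,3$ nodes, in this order. For every ordered pair $(u,v)$ of adjacent vertices, add an arc from the last node of the block of $u$ to the first node of the block of $v$. The resulting digraph $G_1$ has $132$ nodes.

Give cost $1$ to the arcs of $G_1$, cost $2\beta$ to pairs at distance two, and cost $\beta(1+2\beta)$ to all other pairs. These costs are β-metric.

Put $x=1$ inside blocks, $x=1/2$ on arcs coming from long paths, and $x=1/4$ on arcs coming from triangles. All in-flows and out-flows equal $1$, so each cut has the same weight in both directions. This weight is at least $1$ if the cut splits a block. Otherwise it is a cut of $G_0$. That graph stays connected after deleting one edge or all edges of one triangle. So the cut contains two path edges, or splits two triangles, or contains a path edge and splits a triangle. In each case its weight is at least $1$. The Held–Karp optimum is thus $132$.

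It suffices to show that no Hamiltonian cycle uses only pairs at distance at most two in $G_1$. Suppose one does, and expand it to a closed walk in $G_1$. Call an occurrence *skipped* if it was inserted by the expansion. No two consecutive occurrences are skipped, and each node has exactly one unskipped occurrence.

Consequently each block is traversed once or twice, and if twice, the two traversals skip alternate nodes. In a three-node block, one of them then skips both ends. In a two-node block, one skips the first node and the other skips the last.

Project the walk to $G_0$ and consider a long path with inner vertices $u_1,\dots,u_7$. Suppose that the net flow of the walk along it is zero. Then either the path is crossed once in each direction, or the walk reaches $u_4$ and returns to the same side. No vertex is visited three times, so up to symmetry the walk contains $u_1u_2u_3$ and, disjointly, $u_3u_2u_1$.

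The blocks of $u_1,u_2,u_3$ have $3,2,3$ nodes, so we may assume that $u_1u_2u_3$ is the traversal skipping the first node of $u_2$. It cannot skip the last node of $u_1$. Hence the other traversal skips both the last node of $u_2$ and the first node of $u_1$. These are consecutive, a contradiction.

The net flows therefore form a circulation on $K_4$ with values in $\{\pm1,\pm2\}$. Orient each edge so that its value is $1$ modulo $3$. Every vertex must then be a source or a sink, which is impossible since $K_4$ is not bipartite. □

## 4 Reoptimizing the Asymmetric Relaxed Metric TSP on Local Modifications

We treat all modifications at once through the following problem.

**Definition 3.** *The* $(\beta,k)$-reoptimization problem *is defined as follows. Given*

- *two complete digraphs $G_o$ and $G_m$ on node sets $V_o$ and $V_m$;*
- *a set $W\subseteq V_o\cap V_m$ on which their costs coincide and are β-metric, with $1\le|V_o\setminus W|\le k$ and $1\le|V_m\setminus W|\le k$;*
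- *a minimum-cost Hamiltonian cycle $O$ of $G_o$;*

*find a minimum-cost Hamiltonian cycle of $G_m$.*

Arcs with an end outside $W$ may have arbitrary non-negative costs. Fix an optimal cycle $N$ of $G_m$, of cost $\mathrm{OPT}_m$. We regard the arcs of $O$ and of $N$ as distinct, even when they are parallel. Let $D$ be the multidigraph on $W$ formed by their arcs with both ends in $W$. Our aim is an additive error of $\varepsilon\,c(D)$, for a fixed $0<\varepsilon\le1$. The algorithm will not need to know $N$ or $D$.

The algorithm searches for walks of the following kind.

**Definition 4.** *A* draft *is a closed walk through all nodes, divided into* main arcs *and paths called* connectors*, whose arcs have ranks. At each node $v$ we require:*

- *(D1) at most two main arcs leave $v$, and the connector arcs leaving $v$ satisfy $\sum2^{-q(e)}\le1/2$;*
- *(D2) the connector arcs leaving $v$ have both ends in $W$, and so do all arcs at $v$ if $v$ is repeated.*

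*Let $\rho(v)$ be the total cost of the main arcs at $v$. The* value *of the draft is*
$$\sum_{e\text{ main}}c(e)+\beta^5\sum_{v\text{ repeated}}\rho(v)+\sum_{e\text{ in a connector}}\beta^{q(e)+3}c(e).$$

A draft yields a Hamiltonian cycle of cost at most its value. Indeed, give rank $2$ to the main arcs at repeated nodes, make the other main arcs plain, and apply Lemma 1 starting from a node outside $W$.

Let $R$ be the set of nodes left by two main arcs. Define the *weight* of the connectors as
$$\Gamma=\sum_{e=(u,v)\text{ in a connector}}\beta^{q(e)}\bigl(c(e)+\rho(u)\bigr).$$
A repeated node lies in $R$ or is the tail of a connector arc. Hence
$$\text{value}\le c(\text{main arcs})+\beta^5\bigl(\rho(R)+\Gamma\bigr).\tag{2}$$

### 4.1 Decomposing the Two Cycles

Let $r(v)$ be the total cost of the arcs of $D$ at $v$. Give each arc $(u,v)$ of $D$ the *length* $\ell(u,v)=r(u)+r(v)$, which is at least its cost. Each node meets at most four arcs of $D$, so $\Lambda:=\ell(D)\le8c(D)$. When $D[U]$ is strongly connected, let $d(U)$ be its diameter under $\ell$, using only paths inside $U$.

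A *fragment* in $X\subseteq W$ is a maximal subpath of $O$ or of $N$ inside $X$, possibly a single node. The *width* of $X$ is its number of fragments, which equals the number of arcs of $O$ and $N$ entering it. A *$B$-decomposition* is a partition obtained from $\{W\}$ by repeatedly splitting a part in two, so that every set that arises has width at most $B$.

The following lemma is a simple form of the level splitting in [16].

**Lemma 4.** *For every integer $h\ge1$, a $B$-decomposition can be refined to a $(B+2h^2)$-decomposition whose parts induce strongly connected subgraphs of $D$ and satisfy $\sum_U d(U)\le2\Lambda/h$.*

*Proof.* Consider a chain $\emptyset=X_0\subset\dots\subset X_p=U$ such that at most $g$ arcs of $D[U]$ leave each $X_i$. Between two consecutive stretches inside $X_j\setminus X_i$, a fragment in $U$ must use an arc leaving $X_i$ or an arc leaving $X_j$. So the width of $X_j\setminus X_i$ exceeds that of $U$ by at most $2g$. We can therefore split $U$ along the whole chain while increasing widths by at most $2g$.

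Repeat the following round. First split every part into its strong components, which is the case $g=0$. Stop if $\sum_Ud(U)\le2\Lambda/h$.

Otherwise, choose in each part $U$ a node from which some node is at distance $d(U)$. For $0\le\theta<d(U)$, let $X_{U,\theta}$ consist of the nodes at distance at most $\theta$ from the chosen node in $D[U]$. At least one arc of $D[U]$ leaves this set. Call $\theta$ *good* for $U$ if at most $h$ arcs do. Split each $U$ along the chain given by its good values.

An arc $e$ leaves $X_{U,\theta}$ for a set of values of measure at most $\ell(e)$. Summed over all parts, the values that are not good thus have measure at most $\Lambda/h$, and the good ones have measure more than $\Lambda/h$. Hence the arcs separated by these splits have total length more than $\Lambda/h$. No arc is separated twice, so fewer than $h$ rounds are completed. Each adds at most $2h$ to the widths. □

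Call $v\in W$ a *border node* if it is adjacent in $O$ or $N$ to a node outside $W$. There are at most $4k$ border nodes, and $W$ has width at most $2k$. Splitting them off one by one gives a $B_0$-decomposition $\mathcal U_0$ with $B_0=10k$. Put
$$\mu=\beta\exp(\beta-1),\qquad \eta=\frac{\varepsilon}{96\mu\beta^8},\qquad J=\lceil1/\eta\rceil .$$
For $0\le j<2J$, obtain a $B_{j+1}$-decomposition $\mathcal U_{j+1}$ from $\mathcal U_j$ by Lemma 4, with
$$h_j=\bigl\lceil4B_j\beta^{4+\lceil\log B_j\rceil}/\eta\bigr\rceil,\qquad B_{j+1}=B_j+2h_j^2.$$
This choice gives
$$2B_j\,\beta^{4+\lceil\log B_j\rceil}\sum_{U\in\mathcal U_{j+1}}d(U)\le\eta\Lambda.\tag{3}$$
Finally, put $M=3B_{2J}$. This number depends only on $\beta$, $k$ and $\varepsilon$.

### 4.2 Exchanging Parts of the Two Cycles

A part of $\mathcal U_{j+1}$ may have $B_{j+1}$ fragments, but (3) pays for only $2B_j$ paths in it. So we cannot afford to reconnect its fragments separately. Instead, we close the fragments of $O$ in $\mathcal U_j$ by paths in $\mathcal U_{j+1}$, and we shorten the fragments of $N$ in $\mathcal U_{j+1}$ by paths in $\mathcal U_{j+2}$.

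**Lemma 5.** *There are an $M$-decomposition $\mathcal U$ refining $\mathcal U_0$ and a draft $H$ in $G_m$ such that:*

1. *the main arcs are distinct arcs of $O$ and $N$, and those inside a part belong to $O$;*
2. *each connector lies inside a part, each part has at most $M$ connectors, and all ranks are at most $M$;*
3. *every node is an end of a main arc or of a connector;*
4. $c(\text{main arcs})+\beta^5(\rho(R)+\mu\Gamma)\le\mathrm{OPT}_m+\varepsilon\,c(D)$.

*Proof.* Let $Z_j$ be the set of arcs of $O$ and $N$ that are not inside a part of $\mathcal U_j$. For even $j<2J$, the sets $Z_{j+2}\setminus Z_j$ are disjoint subsets of $D$. Fix $j$ such that
$$F=Z_{j+2}\setminus Z_j\quad\text{satisfies}\quad\ell(F)\le\eta\Lambda.$$
Call the parts of $\mathcal U_j$, $\mathcal U_{j+1}$ and $\mathcal U_{j+2}$ *coarse*, *middle* and *fine*. Put $\mathcal U=\mathcal U_{j+1}$, $Z=Z_j$, $a=B_j$ and $b=B_{j+1}$.

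*Closing $O$ into loops.* Take a fragment of $O$ in a coarse part, and let $U$ be the middle part containing its first node. Cut off the prefix ending at the last node of the fragment in $U$. Close this prefix by a shortest path in $D[U]$, called a *return path*. The result is a *loop*, and its first node is its *anchor*. A loop may be a single node. Discard the next arc of the fragment and repeat on the remainder.

The loops cover $W$. One fragment produces at most one anchor in each middle part. So each middle part has at most $a$ anchors and at most $a$ return paths.

*Shortening $N$.* Keep the arcs of $N$ that are not inside a middle part. In each middle part, subdivide the fragments of $N$ at the anchors, obtaining at most $a+b\le2b$ paths. Replace each such path $Q$ as follows. From the current node, in a fine part $U'$, take a shortest path in $D[U']$ to the last node of $Q$ in $U'$. Then take the next arc of $Q$, if there is one, and repeat.

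The new path has the same ends as $Q$ and meets each fine part in at most one stretch. Its arcs between fine parts belong to $Q\cap F$. In this way $N$ becomes a closed walk through all anchors and all nodes of $V_m\setminus W$.

*The draft.* Insert each loop at its anchor to obtain $H$. The connectors are the nontrivial return paths and replacement paths. All other arcs are main, and at most two of them leave any node. Assign ranks as follows.

| Connector arcs | Maximum number leaving a node | Rank |
|---|---|---|
| on return paths | $a$ | $3+\lceil\log a\rceil$ |
| on replacement paths, inside a fine part | $2b$ | $4+\lceil\log b\rceil$ |
| on replacement paths, between fine parts | $1$ | $3$ |

Each row contributes at most $1/8$ to the sum in (D1). Border nodes are singleton coarse parts, so they are visited once, as are the nodes outside $W$. This gives (D2). Properties 1–3 follow from the construction.

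*The connector weight.* A connector arc $(u,v)$ belongs to $D$, and its tail is not a border node. Hence $c(u,v)+\rho(u)\le r(v)+r(u)=\ell(u,v)$. By (3), each of the first two rows contributes at most $\eta\Lambda$ to $\Gamma$. The third row uses each arc of $F$ at most once. Therefore
$$\Gamma\le(2+\beta^3)\eta\Lambda\le3\beta^3\eta\Lambda .$$

*The set $R$.* A node $v\in R$ is left by an arc of $N\cap Z_{j+1}$ and by an arc of $O\setminus Z$. In particular it is not a border node, so $\rho(v)\le r(v)$. The nodes for which one of these two arcs lies in $F$ contribute at most $\ell(F)$ to $\rho(R)$.

For any other $v\in R$, the arc of $N$ leaves the coarse part, and the arc of $O$ stays in the middle part $U$ containing $v$. There are at most $a$ such nodes in $U$. Since $|U|>1$, each has $r(v)\le d(U)$. Together with (3), this gives
$$\rho(R)\le2\eta\Lambda.$$

*Using the optimality of $O$.* The main arcs lie in $(N\cap Z)\cup(N\cap F)\cup(O\setminus Z)$. Put $\Delta=6\mu\beta^8\eta\Lambda$. The estimates above give
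$$c(\text{main arcs})+\beta^5(\rho(R)+\mu\Gamma)\le c(N\cap Z)+c(O\setminus Z)+\Delta.\tag{4}$$
So far we have not used the optimality of either cycle. We may thus repeat the construction on the same three partitions with $O$ and $N$ exchanged. By (2), (4) and $\mu\ge1$, the digraph $G_o$ has a Hamiltonian cycle of cost at most $c(O\cap Z)+c(N\setminus Z)+\Delta$. As $O$ is optimal,
$$c(O\setminus Z)\le c(N\setminus Z)+\Delta.$$
The right side of (4) is therefore at most $c(N)+2\Delta\le\mathrm{OPT}_m+\varepsilon\,c(D)$. □

### 4.3 The Approximation Scheme

Inside a part, the draft $H$ is determined by a bounded number of nodes, except for the routes of its connectors. We recover these routes approximately by randomized rounding [19]. The loss must be independent of the number of connectors, because $M$ was chosen after $\mu$.

Consider a digraph with non-negative arc lengths $\lambda$ and a list of *requests*, which are ordered pairs of distinct nodes. A *routing* gives each request a path with ranked arcs, so that $\sum2^{-q(e)}\le1/2$ over the arcs leaving any node. Its weight is $\sum\beta^{q(e)}\lambda(e)$.

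**Lemma 6.** *Suppose that at most $M$ requests have a routing of weight $\Gamma$ with ranks at most $M$. For fixed $M$, a routing of weight at most $\mu\Gamma$ can be found in deterministic polynomial time.*

*Proof.* Make one copy of each arc for each rank $1,\dots,M$. Solve the linear relaxation that sends a unit flow for every request, subject to the node constraints. Its optimum is at most $\Gamma$. Decompose each flow into polynomially many simple paths, discarding cycles. Independently for each request, choose one path with probability equal to its flow value.

Let $\sigma_i(v)=2^{1-q}$ if path $i$ leaves $v$ by an arc of rank $q$, and $\sigma_i(v)=0$ if it does not leave $v$. Then $\sigma_i(v)\in[0,1]$, and $S_v=\sum_i\sigma_i(v)$ has expectation at most $1$. Raise the ranks of all arcs leaving $v$ by $\lceil\log\max\{1,S_v\}\rceil$. The result is a routing.

Consider the arc of path $i$ leaving $v$. The variable $S'=S_v-\sigma_i(v)$ is independent of path $i$. The weight of the arc is multiplied by at most $\beta^{\lceil\log(1+S')\rceil}\le\beta^{1+S'}$. Since $\beta^y\le1+(\beta-1)y$ on $[0,1]$, independence gives $\mathbb E[\beta^{S'}]\le\exp(\beta-1)$. The expected weight is thus at most $\mu\Gamma$. There are only polynomially many choices of paths, so we can try them all. □

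Let $\mathcal F$ be the family of nonempty sets that are unions of at most $M$ subpaths of $O$ inside $W$ and a subset of $V_m\setminus W$. It has polynomial size and contains every nonempty subset of $W$ of width at most $M$.

A *passage* through $X$ is a walk whose first arc enters $X$, whose last arc leaves $X$, and whose inner nodes lie in $X$. A *state* consists of a set $X\in\mathcal F\setminus\{V_m\}$ and a multiset of at most $M$ pairs of an entering and a leaving arc.

A *solution* of a state is a family of passages with these first and last arcs, both main. The passages must cover $X$, and they are divided into main arcs and connectors so that (D1) and (D2) hold at every node of $X$. Charging each arc to its tail writes the value of a draft as a sum over nodes. The value of a solution is the corresponding sum over $X$.

An *outline* for $X$ specifies at most $M$ passages through $X$, except for the routes of at most $M$ connectors, of which it gives only the ends. All its main arcs inside $X$ must belong to $O$. An outline is determined by its entering and leaving arcs and the sequences of connector ends. So there are polynomially many outlines, and each determines $\rho$ on $X$.

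**Algorithm 1.** $(\beta,k)$-reoptimization

1. For each $X\in\mathcal F$ that lies in $W$ or is a singleton, and for each outline for $X$:
   - route the connectors inside $X$ by Lemma 6, with $\lambda(u,v)=c(u,v)+\rho(u)$, skipping the outline if the linear relaxation is infeasible;
   - if the result is a solution of a state, store it, keeping only one solution of least value per state.
2. For each $X\in\mathcal F$ in order of increasing size, and each split $X=X_1\mathbin{\dot\cup}X_2$ with $X_1,X_2\in\mathcal F$:
   - take every pair of stored solutions for $X_1$ and $X_2$, and glue their passages along the arcs between the two sets in every possible way;
   - store the results that are solutions of a state for $X$, or drafts if $X=V_m$, again keeping those of least value.
3. Apply Lemma 1 to the best draft and output the resulting cycle.

**Theorem 3.** *For fixed $\beta$, $k$ and $0<\varepsilon\le1$, Algorithm 1 runs in polynomial time and returns a Hamiltonian cycle of $G_m$ of cost at most $\mathrm{OPT}_m+\varepsilon\,c(D)$.*

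*Proof.* There are polynomially many states and outlines. Two solutions can be glued in a bounded number of ways. This proves the running time.

Take $\mathcal U$ and $H$ from Lemma 5. For each $U\in\mathcal U$, the passages of $H$ through $U$ define an outline. Indeed, only main arcs enter $U$, and their number is at most the width of $U$. Step 1 considers this outline and reroutes its connectors, multiplying their weight by at most $\mu$.

The result covers $U$, by property 3, and satisfies (D1). If $|U|>1$, then $U$ has no border node, so (D2) holds. If $|U|=1$, nothing has changed. Step 1 also finds the passage of $H$ through each node outside $W$. By (2) and property 4, these solutions have total value at most $\mathrm{OPT}_m+\varepsilon\,c(D)$.

Now split $V_m$ by removing the nodes outside $W$ one at a time and then following the splits that define $\mathcal U$. Every set that arises lies in $\mathcal F$, and $H$ enters it at most $M$ times. So $H$ defines a state for each such set other than $V_m$.

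At each split, any solutions of the two smaller states can be glued in the same pattern as the passages of $H$. Gluing does not change the arcs at any node, so it preserves (D1) and (D2) and adds the values. By induction, Step 2 finds a draft of value at most $\mathrm{OPT}_m+\varepsilon\,c(D)$. □

It remains to compare $c(D)$ with the new optimum.

**Theorem 4.** *Fix $\beta\ge1$ and $k$. Given an optimal solution of the original digraph, each of the following problems admits a PTAS:*

1. *Hamiltonian cycle, after at most $k$ node insertions, node deletions and arc cost changes, if the modified digraph is β-metric;*
2. *Hamiltonian $s$-$t$ path, after at most $k$ node insertions, if the modified digraph is β-metric;*
3. *Hamiltonian cycle or $s$-$t$ path, after at most $k$ arc cost increases, if the original or the modified digraph is β-metric.*

*Proof.* For paths, add a node $z$ to both digraphs, with $c(t,z)=c(z,s)=0$. Give every other arc at $z$ a cost exceeding three times the sum of all costs in the two digraphs. Optimal cycles, and the cycle of Theorem 3, then contain $t,z,s$ in this order.

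Let $W$ consist of the common nodes other than $z$, with one end of each changed arc removed. Remove one more node if necessary, so that both digraphs have a node outside $W$. We obtain an instance of $(\beta,k')$-reoptimization with $k'=k+1$. Let $O_W$ be the set of arcs of $O$ inside $W$. Since $c(D)\le c(O_W)+\mathrm{OPT}_m$, it suffices to show that $c(O_W)\le K\cdot\mathrm{OPT}_m$ for some $K=K(\beta,k)$. We then apply Theorem 3 with $\varepsilon/(K+1)$.

In case 3, $c(O)\le\mathrm{OPT}_m$. In case 2, deleting the inserted nodes from an optimal new path shows that $c(O)\le\beta^k\,\mathrm{OPT}_m$.

In case 1, deleting from $N$ the nodes outside $W$ gives a cycle $N_W$ on $W$ of cost at most $\beta^{k'}\mathrm{OPT}_m$. The cycle $O$ has at most $k'$ fragments in $W$. If all are single nodes, then $c(O_W)=0$. Otherwise, replace each nontrivial fragment by the path along $N_W$ with the same ends, and add one full turn of $N_W$ to one of these paths. The resulting walks cover $W$, visit each node at most $k'+1$ times, and cost at most $(k'+1)\,c(N_W)$.

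Delete from these walks all inner occurrences of the at most $2k'$ fragment ends. This multiplies their cost by at most $\beta^{2k'(k'+1)}$. Give their arcs rank $\lceil\log(k'+1)\rceil$, and keep the arcs of $O\setminus O_W$ as plain arcs. Lemma 1 and the optimality of $O$ give
$$c(O_W)\le(k'+1)\,\beta^{\lceil\log(k'+1)\rceil+3+2k'(k'+1)+k'}\,\mathrm{OPT}_m ,$$
as required. □

## 5 Conclusion

We showed that the asymmetric TSP is stable under the relaxed triangle inequality, answering the question raised in [10]. From scratch, it can be approximated within a polynomial in $\beta$. In the reoptimization settings of Theorem 4, it can be approximated within $1+\varepsilon$ for every fixed $\beta$.

Three questions remain open. First, we have not determined the best exponent in Theorem 1. Our $\kappa$ depends on the unspecified constant of [18], and Theorem 2 is a bound on the relaxation, not a hardness result. Second, for paths under node deletions or cost decreases, we obtain only the additive guarantee of Theorem 3. Third, the degree of the running time of Algorithm 1 grows rapidly with $1/\varepsilon$, and it would be interesting to make it independent of $\varepsilon$ for asymmetric costs with $\beta>1$.
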